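\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Thm}{\underline{\bf Theorem}}
\newtheorem{Cor}{\underline{\bf Corollary}}
\newtheorem{Lem}{\underline{\bf Lemma}}
\newtheorem{Assmp}{\underline{\bf Assumptions}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\LARGE\bf Identifiability of Light-Tailed Intake Distributions in Copula Density Deconvolution with Zero-Inflated Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}

Long-term intakes of episodically consumed foods are inferred from a few 24-hour recalls, which contain exact zeros and heteroscedastic errors. Sarkar, Pati, Mallick and Carroll (2021) stated that three recalls identify the intake density in their model whenever the Fourier transform of the error density has no zeros. We show that this fails, even when the truth is a linear probit with normal errors, and we determine what is needed instead.

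We assume location-scale errors with continuous marginals and finite variances, conditionally independent consumption indicators that are independent of the errors, and an exponential moment for the latent amounts and scales. No Fourier condition is imposed. If each consumption probability takes at most $K$ positive values given the consumption-day mean and scale, then $2K+1$ recalls identify the model. This holds under any dependence among the latent variables, and against competitors with unrestricted random effects and never-consumers. For every $K$, we show that $2K$ recalls can fail. Within the Gaussian copula class, under a regularity condition at zero intake, three recalls suffice whatever the value of $K$, provided each episodic component is correlated with some other component. For piecewise smooth models in this class, we obtain a necessary and sufficient condition for identifiability from any odd number $m\geq3$ of recalls.

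\bigskip
\noindent\underline{\bf Some Key Words}: Gaussian copula, Identifiability, Measurement error, Moment problem, Never-consumers, Zero-inflated data.

\medskip
\noindent\underline{\bf Short/Running Title}: Identifiability with Zero-Inflated Recalls

\section{Introduction}

{\bf Problem Statement:}
The long-term intake of an episodically consumed food is a product $X=AP$. Here $P$ is the probability that a person eats the food on a given day, and $A$ is the mean amount on the days when it is eaten. A recall reports either a zero or a noisy version of $A$. The noise has an unknown distribution, and its scale changes from person to person. We ask how many recalls per person determine the joint distribution of the long-term intakes of several dietary components.

\medskip
{\bf Existing Results and Their Limitations:}
For additive errors that are independent of the signal, identification from two replicates goes back to Kotlarski (1967) and Li and Vuong (1998). Evdokimov and White (2012) and Gassiat et al.\ (2022) showed that conditions on the zeros of characteristic functions can be traded for light tails. Sarkar et al.\ (2018) considered multivariate heteroscedastic errors. These works do not treat zero-inflated recalls.

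For such recalls, Kipnis et al.\ (2009) and Zhang et al.\ (2011) used parametric models, and Bhadra et al.\ (2024) allowed for never-consumers. Camirand Lemyre et al.\ (2022, 2025) developed semiparametric and nonparametric estimators for a single food. Their errors are classical on a transformed scale, and their consumption probability is a function of the latent amount.

The closest work is Sarkar et al.\ (2021), henceforth SPMC. They take $P=\Phi\{h(X)\}$ with $h$ unknown, let the error scale be an unknown function of $A$, and join the intakes by a Gaussian copula. Their Theorem~1 does not use the copula. It asserts that three recalls identify the density of $X$, for arbitrary $h$, if the error density has a non-vanishing Fourier transform. The proof follows Hu and Schennach (2008) and needs the one-recall integral operator to be injective. That step treats the zero-inflated recall as an additive one, and it applies Wiener's theorem to a kernel that is not a convolution kernel. Section~\ref{sec:app} gives a counterexample to the theorem. The construction in Appendix~D shows that injectivity can fail even for the non-zero amounts.

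\medskip
{\bf Outline of Our Results:}
The obstacle is that the curve $x\mapsto x/\Phi\{h(x)\}$ may fold back on itself. People with the same $A$ then have different values of $P$, and only the pattern of zeros tells them apart. We call the largest number $K$ of such values the fold number.

We work with finite error variances and an exponential moment for the latent amounts and scales. These two conditions are absent from the statement of SPMC's theorem, but they hold in the models that SPMC fit. We keep the independence of the consumption indicators that their model specifies, and we drop their Fourier condition. Our results are as follows.

\begin{itemize}
\item With $2K+1$ recalls, the whole model is identified. No copula is assumed, and competing models need not have a finite fold number (Theorem~\ref{thm:general}).
\item Within the Gaussian copula class, under a regularity condition at zero intake, folds matter only for components that are independent of all the others. If there is no such episodic component, three recalls suffice. If there is one, it is piecewise smooth, and $2K>m$, then $m$ recalls do not suffice (Theorem~\ref{thm:copula}).
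\item With exactly $2K$ recalls, identification fails in some models, for every $K$. It holds for a single homoscedastic component of SPMC's form when $K\geq2$ (Theorem~\ref{thm:boundary}).
\end{itemize}

These counts have relatives in the theory of finite mixtures. A mixture of $K$ binomial distributions is identified among such mixtures from $2K-1$ trials (Teicher, 1963). A group of $2K$ observations determines a $K$-component mixture among all finite mixtures (Vandermeulen and Scott, 2019). The squared polynomial that we use is a classical device in moment problems (Karlin and Studden, 1966), and a similar extremal property underlies the bounds for unseen classes of Mao and Lindsay (2007).

Our problem involves a continuum of binomial mixtures, indexed by a latent amount that is measured with unknown error. The conditional moments of $P$ of orders zero and one cannot in general be recovered by deconvolution. We show that, with $2K+1$ recalls, one observed number can stand in for them, namely the overall consumption rate.

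\medskip
{\bf Outline of the Article:}
Section~\ref{sec:models} defines the models and states the theorems. Section~\ref{sec:app} applies them to models for dietary recalls. Section~\ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{Deconvolution Models}\label{sec:models}

\subsection{Latent Variable Framework}

There are $d$ dietary components. The first $q$ are episodic and the others are regular. For component $\ell$, a subject has a consumption-day mean $A_\ell>0$, an error scale $S_\ell>0$ and a consumption probability $P_\ell\in[0,1]$, with $P_\ell=1$ for $\ell>q$. The long-term intake is $X_\ell=A_\ell P_\ell$. In the notation of SPMC, $A_\ell$ is $X_\ell^{+}$.

On occasions $j=1,\dots,m$ we observe $(B_{\ell,j},Y_{\ell,j})_{\ell\leq d}$, where
\begin{equation}\label{eq:model}
Y_{\ell,j}=B_{\ell,j}W_{\ell,j},\qquad W_{\ell,j}=A_\ell+S_\ell\,\epsilon_{\ell,j}.
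\end{equation}
Given the latent vectors $(A,S,P)$, the indicators $B_{\ell,j}$ are independent Bernoulli$(P_\ell)$ variables. The vectors $\epsilon_j=(\epsilon_{1,j},\dots,\epsilon_{d,j})$ are independent draws from a law $F$ on $\R^d$. They are independent of the latent vectors and the indicators. A model consists of $F$ and the law of $(A,S,P)$.

\begin{Assmp}
{\bf (A1)} The marginals of $F$ have no atoms, and have mean zero and variance one.
{\bf (A2)} $\E\exp\{c\sum_\ell(A_\ell+S_\ell)\}<\infty$ for some $c>0$, and $\Pr(P_\ell>0\text{ for all }\ell)>0$.
\end{Assmp}

Let $\cM$ be the class of models satisfying (A1) and (A2). Unit variance is a normalization that separates $S_\ell$ from $\epsilon_{\ell,j}$. The dependence among the latent variables is unrestricted, as is the dependence among the errors of one occasion.

Subjects with $P_\ell=0$ are never-consumers, for whom $A_\ell$ and $S_\ell$ play no role. We therefore put $\xi_\ell=(A_\ell,S_\ell)$, and define $\Theta_\ell=(\xi_\ell,P_\ell)$ if $P_\ell>0$ and $\Theta_\ell=0$ otherwise. We say that $m$ recalls \emph{identify a model in a class} if every member of the class with the same law for the $m$ recalls has the same $F$ and the same law of $(\Theta_1,\dots,\Theta_d)$. This includes the joint law of $X$ and the proportions of never-consumers.

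The \emph{fold number} $K_\ell$ is the least $K\geq1$ for which there are Borel functions $p_1,\dots,p_K:(0,\infty)^2\to(0,1]$ with
\begin{equation}\label{eq:fold}
P_\ell\in\{0,p_1(\xi_\ell),\dots,p_K(\xi_\ell)\}\quad\text{almost surely}.
\end{equation}
It is infinite if there is no such $K$. Regular components have $K_\ell=1$.

\subsection{The Gaussian Copula Class}

Let $\Phi$ be the standard normal distribution function.

\begin{Assmp}
{\bf (A3)} $X_\ell=Q_\ell(V_\ell)$, where $Q_\ell:\R\to(0,\infty)$ is strictly increasing and $V\sim\mathrm{MVN}_d(0,R)$ for a nonsingular correlation matrix $R$. There are real Borel functions $s_\ell$ and $h_\ell$ such that $S_\ell=s_\ell(A_\ell)$ for all $\ell$, and $P_\ell=\Phi\{h_\ell(X_\ell)\}$ for $\ell\leq q$.
{\bf (A4)} For $\ell\leq q$, we have $\inf Q_\ell=0$, and $h_\ell$ is Lipschitz on some interval $(0,x_0)$.
\end{Assmp}

Let $\cG$ be the class of models satisfying (A1)--(A4). It is a nonparametric version of the model of SPMC. We call component $\ell$ \emph{isolated} if $R_{\ell,\ell'}=0$ for all $\ell'\neq\ell$. For an episodic component, $A_\ell=\alpha_\ell(X_\ell)$, where
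\[
\alpha_\ell(x)=x/\Phi\{h_\ell(x)\}
\]
is the \emph{amount curve}.

We call an episodic component \emph{piecewise smooth} if the following hold. The intake $X_\ell$ has a density $f_\ell$ that is positive on an interval $(0,b)$, $b\leq\infty$, and zero elsewhere. The function $h_\ell$ is continuous on $(0,b)$. Outside a finite subset of $(0,b)$, both $f_\ell$ and $h_\ell$ are $C^\infty$, and $\alpha_\ell'\neq0$.

The finite set cuts $(0,b)$ into open pieces, and $\alpha_\ell$ maps each piece diffeomorphically onto an open interval. Distinct solutions $x$ of $\alpha_\ell(x)=y$ give distinct probabilities $x/y$, and each piece contributes a positive density to $A_\ell$ throughout its image. Hence $K_\ell$ is the largest number of these images that share a point. In particular, $K_\ell=1$ exactly when $\alpha_\ell$ is strictly increasing on $(0,b)$.

\subsection{Model Identifiability}

Our first result needs no copula. Its proof is in Appendix~B.

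\begin{Thm}\label{thm:general}
Suppose that a model in $\cM$ has $K_\ell\leq K<\infty$ for all $\ell$. Then $m\geq2K+1$ recalls identify it in $\cM$.
\end{Thm}

Only the true model has to satisfy the bound on the fold numbers. In a competing model, $P_\ell$ may have any conditional distribution given $\xi_\ell$.

In the Gaussian copula class, any non-zero correlation with another component removes the cost of the folds. The proof is in Appendix~C.

\begin{Thm}\label{thm:copula}
Consider a model in $\cG$, and let $m\geq3$.
\begin{enumerate}
\item[(a)] If $2K_\ell+1\leq m$ for every isolated episodic component, then $m$ recalls identify the model in $\cG$. They determine $F$, $R$, the law of $X$, and the functions $h_\ell$ and $s_\ell$, the last two almost everywhere under the laws of $X_\ell$ and $A_\ell$. If every episodic component is correlated with a regular one, this remains true when (A4) is removed from the definition of $\cG$.
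\item[(b)] If some isolated episodic component $\ell$ is piecewise smooth and $2K_\ell>m$, then a continuum of models in $\cG$ give the same law for the $m$ recalls and have distinct densities of $X_\ell$. They share $F$, $R$, the scale functions and the fold numbers with the given model.
\end{enumerate}
\end{Thm}

For odd $m$, the inequalities in (a) and (b) are complementary. This gives an exact criterion.

\begin{Cor}\label{cor}
Let $m\geq3$ be odd, and consider a model in $\cG$ whose episodic components are piecewise smooth. Then $m$ recalls determine the law of $X$ within $\cG$ if and only if $K_\ell\leq(m-1)/2$ for every isolated episodic component. Three recalls do so if and only if each episodic component either is correlated with some other component or has a strictly increasing amount curve.
\end{Cor}

The last theorem concerns $m=2K$. Part (a) shows that the count in Theorem~\ref{thm:general} cannot be lowered for any $K$, even under the Fourier condition and with $F$ and the scale function known. The proof is in Appendix~D.

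\begin{Thm}\label{thm:boundary}
Let $d=q=1$.
\begin{enumerate}
\item[(a)] For every $K\geq1$, there is a continuum of piecewise smooth models in $\cG$ with fold number $K$, distinct densities of $X$, and the same law for $2K$ recalls. They share one smooth scale function and one error density, which has bounded support and a non-vanishing Fourier transform.
\item[(b)] If a model in $\cG$ has a constant scale function and a finite fold number $K\geq2$, then $2K$ recalls identify it in $\cG$.
\end{enumerate}
\end{Thm}

\section{Applications in Nutritional Epidemiology}\label{sec:app}

{\bf The Spline Models of SPMC:}
In the models that SPMC fit, the intakes lie in $[0,10]$. The episodic densities and the variance functions are positive splines, the $h_\ell$ are splines, and the error marginals are finite normal mixtures. Thus $A$ and $S$ are bounded, and (A1)--(A4) hold once the errors are scaled to unit variance. Between knots, $\alpha_\ell$ agrees with a non-constant real analytic function on $\R$, so it has finitely many critical points. The episodic components are therefore piecewise smooth, and Corollary~\ref{cor} applies to all these models.

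The study analyzed by SPMC has four recalls per subject. By Theorem~\ref{thm:copula}(a), their model is identified in $\cG$ as soon as milk and whole grains are each correlated with some other component. This condition can be checked from the recalls. Step~4 of Appendix~C shows that $R_{\ell,\ell'}\neq0$ if and only if $\mathrm{cov}(Y_{\ell,1},Y_{\ell',2})\neq0$.

\medskip
{\bf A Model That Needs Six Recalls:}
Let $d=q=1$. Take $X$ uniform on $(0,10)$, $h(x)=x-3$, $s\equiv1$ and standard normal errors. The consumption probability increases with intake, and the hypotheses of Theorem~1 of SPMC hold with $m=3$. We have
\[
\alpha(0+)=0,\qquad \alpha(1)>40,\qquad \alpha(3)=6,\qquad \alpha(10)>10,
\]
so each $y\in(6,10)$ has at least three preimages. No $y$ has more, by Rolle's theorem, because the second derivative of $\Phi(x-3)-x/y$ has one zero. Hence $K=3$.

By Theorem~\ref{thm:copula}(b), three, four or five recalls do not determine the density of $X$. By Theorem~\ref{thm:boundary}(b), six recalls determine it in $\cG$. The competing models have smooth $f$ and $h$ and the same normal errors, so they contradict the theorem of SPMC, in which $h$ is arbitrary. We do not claim that they are splines with prescribed knots.

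\medskip
{\bf Random Effects and Never-Consumers:}
SPMC question whether random effects in the consumption probability can be identified, and they list never-consumers among the extensions still to be made. Suppose that $P_\ell$ is either zero or $\Phi\{g_\ell(A_\ell)+\Gamma_\ell\}$, where $g_\ell$ is unknown and the random effect $\Gamma_\ell$ takes at most $K$ values. Then $K_\ell\leq K$. Under (A1) and (A2), Theorem~\ref{thm:general} shows that $2K+1$ recalls determine the joint law of the intakes, including the never-consumers. Without the random effect, three recalls are enough.

\section{Discussion}\label{sec:disc}

{\bf Summary:}
Under (A1) and (A2), zeros of the error characteristic function do not affect the worst-case number of recalls needed for identification. That number is $2K+1$, where $K$ is the fold number. In the Gaussian copula class $\cG$, three recalls suffice unless an episodic component is both folded and isolated.

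\medskip
{\bf Limitations and Extensions:}
We have not treated latent amounts with heavy tails, such as lognormal ones, or indicators that are correlated with the errors. For $m=2K$, we have shown that both outcomes occur but have not classified all error models. We do not know whether two recalls suffice in $\cG$ when no component is isolated. Finally, the theorems concern the population distribution of the recalls. They give no rates, and estimation may be unstable when correlations are weak or branches of the amount curve are close together.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix A\quad Supplementary Results}

A tilde marks the quantities of a competing model, and a quantity is called \emph{common} if it is the same in both models. We write $s\circ t$ for the coordinatewise product, and $s^z=\prod_\ell s_\ell^{z_\ell}$.

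We use two standard facts. First, a finite signed measure whose total variation has an exponential moment has a real analytic Fourier transform, and is determined by its moments among such measures. Second, let $\cZ=\{z\in(0,\infty)^d:\sum_\ell z_\ell<1\}$. Uniqueness of the Laplace transform, applied to $\log s$, gives the following.
\begin{quote}
{\bf (M)} If $\tau$ is a finite complex measure on $(0,\infty)^d$, and $\int s^z\,d\tau$ converges absolutely and vanishes for all $z\in\cZ$, then $\tau=0$.
\end{quote}

The first lemma is a tool for recalls without zeros. Mellin transforms were used to recover a random scale under Gaussian errors by Liu (2023). The use of analyticity in place of a Fourier condition is in the spirit of Evdokimov and White (2012) and Gassiat et al.\ (2022).

For a finite measure $\mu$ on pairs $(a,s)\in(0,\infty)^{2d}$, let $\cL_n(\mu,F)$ be the image of $\mu\otimes F^{\otimes n}$ under $W_j=a+s\circ\epsilon_j$, $j=1,\dots,n$.

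\begin{Lem}\label{lem:ls}
Let $\mu$ and $\wt\mu$ have exponential moments, and let $F$ and $\wt F$ satisfy (A1).
\begin{enumerate}
\item[(a)] If $\cL_2(\mu,F)=\cL_2(\wt\mu,F)$, then $\mu=\wt\mu$.
\item[(b)] If $\mu\neq0$ and $\cL_3(\mu,F)=\cL_3(\wt\mu,\wt F)$, then $F=\wt F$.
\end{enumerate}
\end{Lem}

\begin{proof}
Put $\delta_\ell=|\epsilon_{\ell,1}-\epsilon_{\ell,2}|$ and $D_\ell=|W_{\ell,1}-W_{\ell,2}|$, so that $D=s\circ\delta$. By (A1), each $\delta_\ell$ is almost surely positive. Also, $\kappa(z)=\E\delta^z$ lies in $(0,\infty)$ whenever $z\geq0$ and $\sum z_\ell\leq2$.

(a) Let $\sigma=\mu-\wt\mu$ and fix $\theta\in\R^d$. We show by induction on $k\geq0$ that the $s$-marginal of $(\theta\cdot a)^k\sigma(da,ds)$ vanishes. Integrating $D^z e^{\ii t\theta\cdot W_1}$ gives, for $z\in\cZ$ and $t\in\R$,
\[
\int e^{\ii t\theta\cdot a}\,s^z\,\kappa_t(z,s)\,d\sigma=0,
\qquad
\kappa_t(z,s)=\E\{\delta^z e^{\ii t\theta\cdot(s\circ\epsilon_1)}\}.
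\]
Here $|\kappa_t(z,s)|\leq\kappa(z)$, and $\kappa_t(z,s)\to\kappa(z)$ as $t\to0$.

Suppose that the claim holds for all orders below $k$. We may then subtract from $e^{\ii t\theta\cdot a}$ its Taylor terms of order below $k$ without changing the integral. The remainder is at most $|t\theta\cdot a|^k/k!$ in modulus. Divide by $t^k$ and let $t\to0$. Dominated convergence gives $\kappa(z)\int(\theta\cdot a)^k s^z\,d\sigma=0$, and (M) completes the induction.

Since $\theta$ was arbitrary, all moments of $\sigma(\cdot\times C)$ vanish for every Borel set $C$. Hence $\sigma=0$.

(b) The two measures have the same mass, which we normalize to one. Write $(A,S)\sim\mu$, and let $\varphi$ be the characteristic function of $F$.

\emph{Step 1: the law of $S$.} Fix $\ell$, and let $e$ be the $\ell$th unit vector. Put $M(z)=\E S^z$, $N(z)=\E(A_\ell S^z)$ and $\beta(z)=\E(\delta^z\epsilon_{\ell,1})$. The variable $\epsilon_{\ell,3}$ has mean zero and variance one, and is independent of $(A,S,\epsilon_1,\epsilon_2)$. For $z\in\cZ$, it follows that
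\begin{align*}
O_0(z)&:=\E D^z=M(z)\kappa(z),\\
O_1(z)&:=\E(D^zW_{\ell,3})=N(z)\kappa(z),\\
O_2(z)&:=\E\{D^z(W_{\ell,1}-W_{\ell,3})\}=M(z+e)\beta(z),\\
O_3(z)&:=\E\{D^zW_{\ell,3}(W_{\ell,3}-W_{\ell,1})\}=M(z+2e)\kappa(z)-N(z+e)\beta(z).
\end{align*}
The first two identities also hold at $z+e$. All the expectations converge absolutely, because they involve $(\epsilon_1,\epsilon_2)$ to total degree at most two and $\epsilon_3$ to degree at most two. Therefore
\[
\frac{M(z+2e)}{M(z)}=\frac{1}{O_0(z)}\left\{O_3(z)+\frac{O_1(z+e)\,O_2(z)}{O_0(z+e)}\right\},
\]
and the right side is common. Thus $M(z+2e)\wt M(z)=\wt M(z+2e)M(z)$ on $\cZ$. This identity extends to $(0,\infty)^d$ by analyticity, and to $[0,\infty)^d$ by continuity.

Starting from $M(0)=\wt M(0)=1$ and varying $\ell$, we find that $M(2k)=\wt M(2k)$ for every vector $k$ of non-negative integers. Attach independent symmetric signs to the coordinates of $S$ and of $\wt S$. The resulting vectors have exponential moments, and all their moments agree. Hence the law of $S$ is common.

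\emph{Step 2: $\varphi$ near zero.} The vector
\[
H=\left(\frac{W_{\ell,1}-W_{\ell,2}}{D_\ell},\ \frac{W_{\ell,1}-W_{\ell,3}}{D_\ell}\right)_{\ell\leq d}
\]
depends only on the errors. For bounded $g$ and $z\in\cZ$, we have $\E\{D^zg(H)\}=M(z)\E\{\delta^zg(H)\}$. By Step~1 and (M), the law of $(\delta,H)$ is common. So is the law of $(\epsilon_1-\epsilon_2,\epsilon_1-\epsilon_3)$, whose characteristic function is $\varphi(t+u)\varphi(-t)\varphi(-u)$.

Near zero, the $C^1$ function $\gamma=\varphi/\wt\varphi$ therefore satisfies $\gamma(t+u)\gamma(-t)\gamma(-u)=1$. Taking $u=0$ gives $\gamma(-t)=1/\gamma(t)$, so $\gamma(t+u)=\gamma(t)\gamma(u)$. Differentiating at $u=0$ gives $\nabla\gamma(t)=\gamma(t)\nabla\gamma(0)$. This is zero, since both error laws are centered. Hence $\varphi=\wt\varphi\neq0$ on a ball around zero.

\emph{Step 3: $\varphi$ everywhere.} Let $\phi_s$ be the characteristic function of $A$ given $S=s$. For $t\in\R^d$ and $z\in\cZ$,
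\[
\E(D^ze^{\ii t\cdot W_3})=\kappa(z)\,\E\{S^z\phi_S(t)\varphi(S\circ t)\},
\]
and $\kappa=O_0/M$ is common. By (M), for each $t$,
\[
\phi_s(t)\varphi(s\circ t)=\wt\phi_s(t)\wt\varphi(s\circ t)\quad\text{for almost every }s.
\]
Using rational $t$ and continuity, choose one $s$ for which this holds for all $t$, and for which both conditional laws have exponential moments. By Step~2, $\phi_s=\wt\phi_s$ near zero. These functions are real analytic, so they agree everywhere and are non-zero on a dense set. Hence $\varphi=\wt\varphi$.
\end{proof}

We now return to model \eqref{eq:model}. For a non-empty set $L$ of components and integers $k=(k_\ell)_{\ell\in L}$, define the weighted law
\[
\nu_{L,k}(C)=\E\Big[\prod_{\ell\in L}P_\ell^{k_\ell}\;1\{(\xi_\ell)_{\ell\in L}\in C\}\Big].
\]
When a single component is under discussion, we drop its index and write $\nu_k(C)=\E\{P^k1(\xi\in C)\}$, with $\nu_0$ the law of $\xi$.

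\begin{Lem}\label{lem:nu}
Suppose that two models in $\cM$ give the same law for $m\geq3$ recalls. Then $F$ is common, and $\nu_{L,k}$ is common whenever $2\leq k_\ell\leq m$ for all $\ell\in L$.
\end{Lem}

\begin{proof}
On the event that $B_{\ell,j}=1$ for all $\ell\leq d$ and $j\leq3$, the vectors $W_1,W_2,W_3$ are observed. Their law restricted to this event is $\cL_3(\mu,F)$, where $\mu=\nu_{\{1,\dots,d\},(3,\dots,3)}$. By (A2), $\mu$ is non-zero and has an exponential moment. Lemma~\ref{lem:ls}(b) gives $F=\wt F$.

On the event that $B_{\ell,j}=1$ for all $\ell\in L$ and $j\leq k_\ell$, the $L$-coordinates of $W_1$ and $W_2$ are observed. Their restricted law is $\cL_2(\nu_{L,k},F_L)$, where $F_L$ is the corresponding marginal of $F$. Now apply Lemma~\ref{lem:ls}(a).
\end{proof}

The next lemma shows that only the total mass of the lowest weighted law is needed.

\begin{Lem}\label{lem:ext}
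Consider one component in two models, and let $r\in\{0,1\}$. Given Borel functions $p_1,\dots,p_K$ with values in $(0,1]$, put $\Pi(\xi,p)=\prod_{i=1}^K\{1-p/p_i(\xi)\}$. Suppose that $\nu_k=\wt\nu_k$ for $r<k\leq r+2K$, and that $\nu_r$ and $\wt\nu_r$ have the same total mass. If $P^r\Pi(\xi,P)=0$ almost surely, then $\wt P^r\Pi(\wt\xi,\wt P)=0$ almost surely.
\end{Lem}

\begin{proof}
Expand $p^r\Pi(\xi,p)^2=p^r+\sum_{k=r+1}^{r+2K}c_k(\xi)p^k$. The coefficients are bounded on $C_n=\{\xi:\min_ip_i(\xi)\geq1/n\}$. Take expectations over $C_n$ in both models and subtract. This gives
\[
\E\{\wt P^r\,\Pi(\wt\xi,\wt P)^2\,1(\wt\xi\in C_n)\}=\wt\nu_r(C_n)-\nu_r(C_n).
\]
The sets $C_n$ increase to the whole space, so the right side tends to zero. The result follows by monotone convergence.
\end{proof}

The negative results rest on a local deformation. Consider a piecewise smooth component with density $f$, probit function $h$ and fold number $K$. Since $S=s(A)$ and $s$ will stay fixed, we regard $\nu_k$ as a measure in the variable $A$ alone.

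Choose a bounded open interval $J$ whose closure $\bar J$ lies in the images of $K$ pieces. Let $x_1,\dots,x_K$ be the corresponding inverse branches of $\alpha$, and put
\[
p_i(y)=\frac{x_i(y)}{y},\qquad w_i(y)=f\{x_i(y)\}\,|x_i'(y)|,\qquad \omega(y)=2\sum_{i=1}^K\frac1{p_i(y)}.
\]
These functions are smooth near $\bar J$. The $w_i(y)$ are positive, and the $p_i(y)$ are distinct points of $(0,1)$. On $J$, the measure $\nu_k$ has density $\sum_iw_ip_i^k$.

\begin{Lem}\label{lem:pert}
Fix $r\in\{0,1\}$ and a finite-dimensional space $\cH\subset C_c^\infty(J)$. For all $\psi$ near zero in $\cH$, there are functions $f_\psi>0$ and $h_\psi$ on $(0,b)$, equal to $f$ and $h$ when $\psi=0$, with the following properties. Here $\nu_k^\psi$ is the image of $\Phi\{h_\psi(x)\}^kf_\psi(x)\,dx$ under $x\mapsto x/\Phi\{h_\psi(x)\}$.
\begin{enumerate}
\item[(i)] $\nu_r^\psi=\nu_r+\psi(y)\,dy$, and $\nu_k^\psi=\nu_k$ for $r<k<r+2K$.
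\item[(ii)] The map $\psi\mapsto\int f_\psi$ is smooth. If $r=1$, its differential at zero is $\psi\mapsto\int\omega\psi$.
\item[(iii)] Along any $C^1$ curve $\psi_\tau$ in $\cH$ that passes through zero at $\tau=0$ with non-zero velocity, the measures $f_{\psi_\tau}\,dx$ are distinct for small $\tau$.
\item[(iv)] If $\int f_\psi=1$, then $(f_\psi,h_\psi,s)$ defines a piecewise smooth component with fold number $K$ that satisfies (A2)--(A4).
\end{enumerate}
\end{Lem}

\begin{proof}
Consider the map $(w,p)\mapsto(\sum_iw_ip_i^k)_{k=r}^{r+2K-1}$ on $\R^{2K}$. A tangent vector $(\dot w,\dot p)$ acts on polynomials $u$ by
\[
\Lambda(u)=\sum_i\{\dot w_i\,u(p_i)+w_i\dot p_i\,u'(p_i)\}.
\]
By Hermite interpolation, the span of $p^r,\dots,p^{r+2K-1}$ realizes any values and first derivatives at $K$ distinct non-zero points. So $\Lambda$ vanishes on this span only if $\dot w=\dot p=0$. The Jacobian of the map is thus nonsingular at $(w(y),p(y))$ for every $y\in\bar J$.

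By the inverse function theorem and compactness, there are smooth functions $w_i(y,t)>0$ and $p_i(y,t)\in(0,1)$, for $y\in\bar J$ and $|t|<t_0$, that reduce to $w_i(y)$ and $p_i(y)$ at $t=0$. They raise the moment of order $r$ by $t$ and leave the next $2K-1$ moments unchanged.

Put $x_i^\psi(y)=y\,p_i\{y,\psi(y)\}$. This function equals $x_i$ near the ends of $J$, and it is $C^1$-close to $x_i$ for small $\psi$. It is therefore a diffeomorphism of $J$ onto $x_i(J)$. On these disjoint intervals, define
\[
f_\psi\{x_i^\psi(y)\}=\frac{w_i\{y,\psi(y)\}}{|(x_i^\psi)'(y)|},
\qquad
h_\psi\{x_i^\psi(y)\}=\Phi^{-1}[p_i\{y,\psi(y)\}].
\]
Elsewhere keep $f$ and $h$. The new amount curve sends $x_i^\psi(y)$ to $y$, so a change of variables gives (i).

The modification is smooth and is confined to a compact set away from zero. Each piece is still mapped diffeomorphically onto its old image, and the density of $A$ changes by a bounded factor. This gives (iv).

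From now on, a dot on $w_i$ or $p_i$ denotes its $t$-derivative at $(y,0)$, and $\Lambda_y$ is the associated functional. On the span of $p^r,\dots,p^{r+2K-1}$, this functional returns the coefficient of $p^r$.

We have $\int f_\psi=1+\int_J\sum_i[w_i\{y,\psi(y)\}-w_i(y)]\,dy$, which is smooth in $\psi$. The polynomial $\prod_i\{1-p/p_i(y)\}^2=1-\omega(y)p+\cdots$ has double zeros at the $p_i(y)$, so $\Lambda_y$ annihilates it. For $r=1$, this gives $\sum_i\dot w_i=\Lambda_y(1)=\omega(y)$, which proves (ii).

For (iii), take $u(p)=p^r(p-p_1)\prod_{i>1}(p-p_i)^2$. Its coefficient of $p^r$ is non-zero, and $\Lambda_y(u)=w_1\dot p_1u'(p_1)$. Hence $\dot p_1(y)\neq0$ throughout $J$. For $\gamma\in C_c^\infty(J)$, let $g$ equal $\gamma\{x_1^{-1}(x)\}$ on $x_1(J)$ and zero elsewhere. If $\dot\psi$ is the velocity of the curve at zero, then
\[
\frac{d}{d\tau}\int g f_{\psi_\tau}\Big|_{\tau=0}
=\int_J\dot\psi\left\{\dot w_1\gamma+\frac{y\,w_1\dot p_1}{x_1'}\,\gamma'\right\}dy.
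\]
The coefficient of $\gamma'$ never vanishes. We may therefore solve, on $J$, the linear differential equation that sets the expression in braces equal to $\dot\psi$. Multiply the solution by a smooth cutoff that equals one near the support of $\dot\psi$. For this $\gamma$, the derivative is $\int\dot\psi^2>0$. So $\int gf_{\psi_\tau}$ is strictly increasing near $\tau=0$, which proves (iii).
\end{proof}

\section*{Appendix B\quad Proof of Theorem \ref{thm:general}}

\begin{proof}
Take a competing model in $\cM$ with the same law for the recalls. Lemma~\ref{lem:nu} gives $F=\wt F$.

Fix a component $\ell$, with functions $p_1,\dots,p_K$ as in \eqref{eq:fold}, repeated if necessary. The measures $\nu_2,\dots,\nu_{2K+1}$ are common by Lemma~\ref{lem:nu}. The total mass of $\nu_1$ is $\E B_{\ell,1}$, which is also common. Lemma~\ref{lem:ext} with $r=1$ shows that the competing model satisfies \eqref{eq:fold} with the same functions.

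Now let $g_\ell$ be a bounded Borel function of $\Theta_\ell$ with $g_\ell(0)=0$. Interpolate $g_\ell(\xi,p)/p^2$ by a polynomial in $p$ at the distinct points among $p_1(\xi),\dots,p_K(\xi)$. Lagrange's formula gives Borel coefficients such that, almost surely in both models,
\[
g_\ell(\Theta_\ell)=\sum_{k=2}^{K+1}c_{\ell,k}(\xi_\ell)P_\ell^k.
\]
Multiply by $1\{\max_k|c_{\ell,k}(\xi_\ell)|\leq n\}$, and take the product over $\ell\in L$. The expectation of this product is a finite sum of integrals of bounded functions against measures $\nu_{L,k}$ with $2\leq k_\ell\leq K+1\leq m$. It is common by Lemma~\ref{lem:nu}.

Letting $n\to\infty$, bounded convergence shows that $\E\prod_{\ell\in L}g_\ell(\Theta_\ell)$ is common for every $L$. Every bounded Borel function of $\Theta_\ell$ is a constant plus such a $g_\ell$. Hence the law of $(\Theta_1,\dots,\Theta_d)$ is common.
\end{proof}

\section*{Appendix C\quad Proof of Theorem \ref{thm:copula}}

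For $|\rho|\leq1$ and $g\in L^2(\Phi)$, define the Mehler operator $T_\rho g(v)=\E g\{\rho v+(1-\rho^2)^{1/2}Z\}$, where $Z$ is standard normal. It multiplies the $n$th Hermite polynomial by $\rho^n$. Hence $T_\rho T_\lambda=T_{\rho\lambda}$, and $T_\rho$ is injective for $\rho\neq0$. For $|\rho|<1$, the function $T_\rho g$ is real analytic. Indeed, by the Cauchy--Schwarz inequality, its Gaussian integral representation converges locally uniformly for complex $v$.

\begin{proof}[Proof of part (a)]
Take a competing model in $\cG$ with the same law for the recalls. Lemma~\ref{lem:nu} applies, and $F$ is common.

\emph{Step 1: each component reveals its normal score on a half-line.} Fix a component and drop its index. We claim that there are common constants $y_0\in(0,\infty]$ and $v_0\in(-\infty,\infty]$, and common Borel functions $\pi>0$ and $u$, such that almost surely in both models
\begin{equation}\label{eq:anchor}
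\{A<y_0\}=\{V<v_0\},\qquad\text{and on this event}\quad P=\pi(A),\quad V=u(A).
\end{equation}

For a regular component, $\nu_2$ is the law of $(A,S)$, so the distribution function $G$ of $A$ is common. Take $y_0=v_0=\infty$, $\pi=1$ and $u(y)=\Phi^{-1}\{G(y)\}$. This case does not use (A4).

For an episodic component, (A4) makes $\log\Phi(h)$ Lipschitz near zero, while $\log x$ has derivative $1/x$. We can thus choose $y_0>0$ so that, in both models, $\alpha$ is continuous and strictly increasing on $(0,y_0]$, with $\alpha(0+)=0$. Since $\alpha(x)\geq x$ everywhere, the set $\{x:\alpha(x)<y_0\}$ is an interval $(0,x^*)$ with $0<x^*\leq y_0$. For $x<x^*$, we also have $\{x':\alpha(x')\leq\alpha(x)\}=(0,x]$.

In each model, $P$ is therefore a positive function of $A$ on $\{A<y_0\}$. This function is a version of the density of the $A$-marginal of $\nu_3$ with respect to that of $\nu_2$. Both marginals are common. The second has the same null sets as the law of $A$ in either model, because $P>0$. So one function $\pi$ serves for both models.

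On $(0,y_0)$, the law of $A$ is then $\pi^{-2}$ times the $A$-marginal of $\nu_2$, so its distribution function $G$ is common there. On $\{A<y_0\}$ we have $G(A)=\Phi(V)$. This event equals $\{X<x^*\}$, which is a lower half-line in $V$. Its probability $G(y_0-)$ is positive because $\inf Q=0$. Thus \eqref{eq:anchor} holds with $u(y)=\Phi^{-1}\{G(y)\}$ and $v_0=\Phi^{-1}\{G(y_0-)\}$.

\emph{Step 2: regressions on that score are common.} Let $\ell\neq\ell'$, and put $\rho=R_{\ell,\ell'}$ and $\wt\rho=\wt R_{\ell,\ell'}$. Apply \eqref{eq:anchor} to component $\ell'$. Let $g(V_\ell)$ be any one of
\[
X_\ell^2=P_\ell^2A_\ell^2,\qquad X_\ell^3=P_\ell^3A_\ell^3,\qquad P_\ell^2,
\]
and let $\wt g$ be its counterpart in the competing model. These functions lie in $L^2(\Phi)$ by (A2). For Borel $C\subset(-\infty,v_0)$,
\[
\E\{g(V_\ell)1(V_{\ell'}\in C)\}
=\E\big[g(V_\ell)\,P_{\ell'}^2\,\pi(A_{\ell'})^{-2}\,1\{A_{\ell'}<y_0,\ u(A_{\ell'})\in C\}\big].
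\]
The right side is the integral of a common non-negative function against $\nu_{\{\ell,\ell'\},(2,2)}$ or $\nu_{\{\ell,\ell'\},(3,2)}$, so it is common. Since $\E\{g(V_\ell)\mid V_{\ell'}\}=T_\rho g(V_{\ell'})$, we obtain
\begin{equation}\label{eq:mehler}
T_\rho g=T_{\wt\rho}\,\wt g
\end{equation}
almost everywhere on $(-\infty,v_0)$. By analyticity, it holds on $\R$.

\emph{Step 3: correlated components.} Suppose that $\rho$ and $\wt\rho$ are not both zero. This step is symmetric in the two models, so assume $|\wt\rho|\leq|\rho|$ and put $\lambda=\wt\rho/\rho$. Cancelling $T_\rho$ in \eqref{eq:mehler} gives $g=T_\lambda\wt g$ almost everywhere. In particular, for almost every $v$,
\[
\{T_\lambda(\wt Q_\ell^{\,2})(v)\}^{1/2}=Q_\ell(v)=\{T_\lambda(\wt Q_\ell^{\,3})(v)\}^{1/3}.
\]
If $|\lambda|<1$, the positive variable $\wt Q_\ell\{\lambda v+(1-\lambda^2)^{1/2}Z\}$ is not constant. Its $L^2$ norm is then strictly smaller than its $L^3$ norm, which is a contradiction. If $\lambda=-1$, then $Q_\ell(v)=\wt Q_\ell(-v)$ almost everywhere, which is impossible for two strictly increasing functions.

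So $\lambda=1$, and $g=\wt g$ for all three choices of $g$. The law of $(X_\ell,P_\ell)$ is therefore common for every component that is not isolated in the true model.

\emph{Step 4: the joint law.} For an isolated episodic component, the law of $(X_\ell,P_\ell)$ is common by Theorem~\ref{thm:general}, applied to that component alone. For a regular component, it is common by Step~1. Thus all the $Q_\ell$ and $h_\ell$ are common almost everywhere. The common measure $\nu_2$ of component $\ell$ is carried by the graphs of both $s_\ell$ and $\wt s_\ell$. Hence these functions agree almost everywhere under the law of $A_\ell$.

For $\ell\neq\ell'$, we have $\mathrm{cov}(Y_{\ell,1},Y_{\ell',2})=\mathrm{cov}(X_\ell,X_{\ell'})$. By Hoeffding's formula, this covariance is the integral of the joint distribution function minus the product of its marginals. The derivative of the standard bivariate normal distribution function with respect to its correlation is the bivariate normal density (Plackett, 1954). With the marginals fixed, the covariance is therefore strictly increasing in $R_{\ell,\ell'}$, and it vanishes at zero. Hence $R$ is common, and so is the law of $(A,S,P)$.

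Finally, if every episodic component is correlated with a regular one, then Steps~2 and~3 are needed only for regular $\ell'$. In that case (A4) is never used.
\end{proof}

\begin{proof}[Proof of part (b)]
Apply Lemma~\ref{lem:pert} to component $\ell$ with $r=0$, taking $\cH$ to be spanned by a non-zero $\psi$ with $\int\psi=0$. By (i), $\int f_{\tau\psi}=1$. Also by (i), the measures $\nu_1,\dots,\nu_m$ do not depend on $\tau$, since $m\leq2K_\ell-1$. Keep the rest of the model fixed. By (iii) and (iv), small values of $\tau$ give models in $\cG$ with distinct densities of $X_\ell$ and the same fold numbers.

Condition on all the errors, and on the latent variables and indicators of the other components. These are jointly independent of $X_\ell$, and their law does not depend on $\tau$. Drop the index $\ell$. Let $I$ be a set of $k\geq1$ occasions. The conditional probability that consumption occurs exactly on $I$, with amounts in a Borel set $C$, is
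\begin{equation}\label{eq:pattern}
\sum_{n=0}^{m-k}(-1)^n\binom{m-k}{n}\int 1\big[\{y+s(y)\epsilon_j\}_{j\in I}\in C\big]\,\nu_{k+n}(dy).
\end{equation}
This follows by expanding $P^k(1-P)^{m-k}$, and it does not depend on $\tau$. The all-zero outcome has the remaining probability. So the law of the recalls does not depend on $\tau$.
\end{proof}

\section*{Appendix D\quad Proof of Theorem \ref{thm:boundary}}

\begin{proof}[Proof of part (a)]
\emph{Step 1: the latent model.} Let $X$ be uniform on $(0,1)$. Let $\alpha$ be piecewise linear with nodes $i/K$, $0\leq i\leq K$, and successive values $0,3,2,3,2,\dots$ at these nodes. Put $h(x)=\Phi^{-1}\{x/\alpha(x)\}$. This defines a piecewise smooth component with fold number $K$ that satisfies (A4). Take $J=(9/4,11/4)$.

If $\omega$ is affine on $J$, add a small non-zero function in $C_c^\infty(J)$ to the branch $x_1$, and redefine $\alpha$ and $h$ accordingly. This changes $\omega$ by a non-zero function with compact support, so $\omega$ is no longer affine. We can thus choose $y_0$ and $\eta>0$ so that $[y_0-3\eta,y_0+3\eta]\subset J$ and $\omega''$ has no zero on this interval.

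\emph{Step 2: the errors.} We use a refinement equation, of the kind familiar from wavelet theory. Let $\zeta=\zeta'+\zeta''$, with independent summands. The first equals $2$ with probability $1/3$ and $-1$ with probability $2/3$. The second is obtained by centering a variable with density proportional to $e^{-x}$ on $[0,1/2]$. Then $\zeta$ has a density, $\E\zeta=0$, and $1/2\leq|\zeta|\leq5/2$.

The characteristic function of $\zeta'$ has modulus at least $1/3$. That of $\zeta''$ has modulus proportional to $|1-e^{(\ii t-1)/2}|/|1-\ii t|$, which is positive. So the characteristic function $\varphi_\zeta$ of $\zeta$ has no real zero.

Let $U=\sum_{n\geq0}2^{-n}\zeta_n$, where the $\zeta_n$ are independent copies of $\zeta$. The variable $U$ is bounded and centered, and it has a density. Its characteristic function $\prod_n\varphi_\zeta(2^{-n}t)$ has no real zero, because $|1-\varphi_\zeta(t)|\leq t^2\E\zeta^2/2$. With $\zeta$ independent of $U$,
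\begin{equation}\label{eq:refine}
U\overset{d}{=}\zeta+U/2.
\end{equation}
Put $\epsilon=U/\sigma$, where $\sigma^2=\mathrm{var}(U)$, and let $J_0=(y_0-\eta/8,y_0+\eta/8)$. Choose a smooth, positive, bounded function $s$ with
\[
s(y)=\sigma\eta\ \text{ for }y\in J_0,\qquad s(y)=\sigma\eta/2\ \text{ for }|y-y_0|\geq3\eta/8.
\]

\emph{Step 3: perturbations that one recall cannot detect.} For $\chi\in C_c^\infty(J_0)$, put $\psi_\chi(y)=\chi(y)-\E\chi(y-\eta\zeta)$. Then $\psi_\chi\in C_c^\infty(J)$. Its two terms have disjoint supports, so the linear map $\chi\mapsto\psi_\chi$ is injective.

For bounded Borel $g$, let $G(y)=\E g\{y+s(y)\epsilon\}$. If $y\in J_0$, then $|y+\eta\zeta-y_0|\geq3\eta/8$. By \eqref{eq:refine},
\[
G(y)=\E g(y+\eta U)=\E g(y+\eta\zeta+\eta U/2)=\E G(y+\eta\zeta).
\]
It follows that
\begin{equation}\label{eq:kernel}
\int G\psi_\chi=\int\chi(y)\{G(y)-\E G(y+\eta\zeta)\}\,dy=0.
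\end{equation}
On the other hand, $\omega$ is strictly convex or strictly concave on $[y_0-3\eta,y_0+3\eta]$. For non-zero $\chi\geq0$, Jensen's inequality gives
\begin{equation}\label{eq:mass}
\int\omega\psi_\chi=\int\chi(y)\{\omega(y)-\E\omega(y+\eta\zeta)\}\,dy\neq0.
\end{equation}

\emph{Step 4: the family of models.} Let $\cH$ be spanned by $\psi_{\chi_1}$ and $\psi_{\chi_2}$, where $\chi_1,\chi_2\geq0$ are linearly independent. Apply Lemma~\ref{lem:pert} with $r=1$. By (ii), \eqref{eq:mass} and the implicit function theorem, the set $\{\psi\in\cH:\int f_\psi=1\}$ contains a smooth curve through zero with non-zero velocity. By (iii) and (iv), a short arc of this curve gives models in $\cG$ with fold number $K$ and distinct densities.

Along the arc, $\nu_2,\dots,\nu_{2K}$ are fixed, and $\nu_1$ changes by an element of $\cH$. Average \eqref{eq:pattern} over the errors, with $m=2K$. The measure $\nu_1$ appears only when $k=1$ and $n=0$, and then only through an integral of the form $\int G\,d\nu_1$. By \eqref{eq:kernel}, that integral is also fixed. All these models therefore give the same law for $2K$ recalls.
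\end{proof}

\begin{proof}[Proof of part (b)]
Take a competing model in $\cG$ with the same law for $2K\geq4$ recalls. By Lemma~\ref{lem:nu}, $F$ and $\nu_2,\dots,\nu_{2K}$ are common. Let $s_0$ be the constant scale of the true model. Since $\wt\nu_2=\nu_2$ and $\wt P>0$, we also have $\wt S=s_0$ almost surely. In both models,
\[
\E(B_1e^{\ii tY_1})=\varphi(s_0t)\,\E(Pe^{\ii tA}).
\]
Hence $\E(Pe^{\ii tA})$ is common near $t=0$, and everywhere by analyticity. So $\nu_1$ is common.

Both $\nu_0$ and $\wt\nu_0$ have mass one, and $P>0$. Lemma~\ref{lem:ext} with $r=0$ now shows that the competing model satisfies \eqref{eq:fold} with the same functions $p_i$. The interpolation argument of Appendix~B uses only $\nu_2,\dots,\nu_{K+1}$, and it completes the proof.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=1pt}

\item Bhadra, A., Wei, R., Keogh, R., Kipnis, V., Midthune, D., Buckman, D. W., Su, Y., Chowdhury, A. R., and Carroll, R. J. (2024). Measurement error models with zero inflation and multiple sources of zeros, with applications to hard zeros. \emph{Lifetime Data Analysis}, 30, 600--623.

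\item Camirand Lemyre, F., Carroll, R. J., and Delaigle, A. (2022). Semiparametric estimation of the distribution of episodically consumed foods measured with error. \emph{Journal of the American Statistical Association}, 117, 469--481.

\item Camirand Lemyre, F., Carroll, R. J., and Delaigle, A. (2025). Nonparametric density estimation of a long-term trend from repeated semicontinuous data. \emph{Journal of the American Statistical Association}.

\item Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. \emph{Econometric Theory}, 28, 925--932.

\item Gassiat, E., Le Corff, S., and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics}, 50, 303--323.

\item Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. \emph{Econometrica}, 76, 195--216.

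\item Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience, New York.

\item Kipnis, V., Midthune, D., Buckman, D. W., et al.\ (2009). Modeling data with excess zeros and measurement error: application to evaluating relationships between episodically consumed foods and health outcomes. \emph{Biometrics}, 65, 1003--1010.

\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. \emph{Pacific Journal of Mathematics}, 20, 69--76.

\item Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. \emph{Journal of Multivariate Analysis}, 65, 139--165.

\item Liu, L. (2023). Density forecasts in panel data models: a semiparametric Bayesian perspective. \emph{Journal of Business and Economic Statistics}, 41, 349--363. arXiv:1805.04178.

\item Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. \emph{Annals of Statistics}, 35, 917--930.

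\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika}, 41, 351--360.

\item Sarkar, A., Pati, D., Chakraborty, A., Mallick, B. K., and Carroll, R. J. (2018). Bayesian semiparametric multivariate density deconvolution. \emph{Journal of the American Statistical Association}, 113, 401--416.

\item Sarkar, A., Pati, D., Mallick, B. K., and Carroll, R. J. (2021). Bayesian copula density deconvolution for zero-inflated data in nutritional epidemiology. \emph{Journal of the American Statistical Association}, 116, 1075--1087. arXiv:1912.05084.

\item Teicher, H. (1963). Identifiability of finite mixtures. \emph{Annals of Mathematical Statistics}, 34, 1265--1269.

\item Vandermeulen, R. A. and Scott, C. D. (2019). An operator theoretic approach to nonparametric mixture models. \emph{Annals of Statistics}, 47, 2704--2733.

\item Zhang, S., Midthune, D., Guenther, P. M., et al.\ (2011). A new multivariate measurement error model with zero-inflated dietary data, and its application to dietary assessment. \emph{Annals of Applied Statistics}, 5, 1456--1487.

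\end{list}}

\end{document}
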